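# Time–Space Trade-offs for Exact Euclidean Projections with Few Real Registers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to project a read-only real vector of length $n$ exactly onto the $\ell_1$ ball, or onto the polyhedra treated by Liu and Ye (2009). Bisection needs almost no memory, but its cost grows with the precision. The known exact linear-time methods keep a long list of candidates. We show that this conflict is unavoidable in an algebraic random-access model. In this model an algorithm has $s$ real registers, uses the radius only in tests and in its output, and has $S$ bits of memory for choosing addresses, where $\log n\le S\le n/2$. For constant $s$, every randomized algorithm needs $\Omega(n\log(n/S))$ time, and we give a matching algorithm. Linear time therefore requires $S=\Omega(n)$, and with $S\le n^{0.99}$ the projection costs $\Theta(n\log n)$. We also prove a lower bound of $\Omega(n\log(n/S)/\log s)$ for $s=O(\log(n/S))$, and for every $s$ under further restrictions on arithmetic and addressing.

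## 1. Introduction

The Euclidean projection of $\mathbf v\in\mathbb R^n$ onto a closed convex set is the point of that set nearest to $\mathbf v$. We consider two sets that arise in sparse learning and in label ranking (Duchi et al., 2008; Shalev-Shwartz & Singer, 2006):

$$G_1=\{\mathbf x\in\mathbb R^n:\|\mathbf x\|_1\le z\},$$

$$G_2=\{(\overline{\mathbf x},\underline{\mathbf x})\in\mathbb R_+^{p}\times\mathbb R_+^{n-p}:\|\overline{\mathbf x}\|_1=\|\underline{\mathbf x}\|_1\le C\}.$$

If $\|\mathbf v\|_1>z$, the projection onto $G_1$ is obtained by soft thresholding at the root $\lambda^\star$ of

$$f(\lambda)=\sum_{i=1}^n\max(|v_i|-\lambda,0)-z. \tag{1}$$

Otherwise $\lambda^\star=0$. The projection onto $G_2$ is determined by the roots of three similar functions (Liu & Ye, 2009).

Two kinds of linear-time algorithm are known. Liu and Ye (2009) use bisection, which stores only a few numbers and takes $O(n\log(z/\delta))$ time for precision $\delta$. Their improved bisection lowers the cost of later iterations by keeping track of the entries inside the current interval. Pivoting methods (Brucker, 1984; Duchi et al., 2008) take $O(n)$ worst-case or expected time with no dependence on precision, and they too keep track of the surviving entries. Condat (2016) surveys the exact methods. This raises the question of whether one method can be exact, run in linear time, and use little memory.

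The closest earlier results concern selection, on which the pivoting methods are modeled, and they suggest a positive answer. The median of a read-only array can be found in $O(n\log\log n)$ expected time with polylogarithmic workspace, and in linear expected time with $n^\varepsilon$ bits (Munro & Raman, 1996; Chan, 2010). A lower bound of $\Omega(n\log\log_S n)$ holds for comparison algorithms (Chan, 2010), and for algorithms whose addresses do not depend on the data (Beame et al., 2015). Projection algorithms combine arithmetic with data-dependent addresses, so they fit neither model. We know of no earlier superlinear time–space lower bound for either projection with random access.

In this paper, we give a negative answer in a model that allows both features. An algorithm has $s$ real registers and $S$ bits of *index memory*, which measures the information used to choose addresses. It may test the sign of any polynomial in its registers and the radius, but it does not store values computed from the radius. Let $L=\log(n/S)$. For both sets we prove the following.

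- If $s=O(L)$, then $\Omega(nL/\log s)$ reads of the input are necessary, even with randomization and bounded error.
- The same bound holds for every $s$ if register arithmetic is linear and the $S$ bits alone determine the next $n$ addresses.
- If $s\log n\le S$, then $O(n+nL/\log s)$ expected reads suffice, with $O(s)$ registers and $O(S)$ bits. For $s=O(L)$ this also bounds the expected running time.

For example, with a constant number of registers and $\sqrt n$ bits, the median takes $\Theta(n)$ expected time and the projection takes $\Theta(n\log n)$.

**Notation:** Logarithms are binary. We write $u_1\ge\dots\ge u_n$ for the sorted values of $|\mathbf v|$. An index into $\mathbf u$ is a *rank*, and an index into $\mathbf v$ is a *position*. A *top sum* is a sum $u_1+\dots+u_k$, and $k$ is its *length*. We write $[P]$ for $1$ if $P$ holds and $0$ otherwise.

**Organization:** Section 2 defines the model. Section 3 proves the lower bound for $G_1$. Section 4 gives the matching algorithm and treats $G_2$, and Section 5 concludes.

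## 2. Projections in Limited Workspace

### 2.1. Real Registers

A deterministic algorithm is a finite computation tree. It has $s\ge2$ real registers, initially zero, and a *ledger* of unbounded length, initially empty. There are five instructions.

1. **Read:** copy an entry of $\mathbf v$ into a register.
2. **Compute:** store in a register a rational function of the registers and the ledger.
3. **Test:** branch on the sign of a polynomial in the registers, the ledger and $z$.
4. **Record:** append a register to the ledger. The algorithm must guarantee that this register holds a top sum.
5. **Halt:** output a rational function of the registers, the ledger and $z$.

Coefficients are arbitrary reals, and denominators must not vanish when they are evaluated. Counters and other discrete data are encoded in the current node of the tree. The algorithm is *linear* if all its Compute instructions are affine.

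A randomized algorithm is a distribution over such trees. Our lower bounds count only reads and require success probability $3/5$. An algorithm with bounded expected time and success probability $2/3$ can be truncated to meet this definition.

The ledger makes completed evaluations of $f$ free to keep, since each linear piece of $f$ is given by a top sum and its length. The trial points of bisection, Newton's method, the secant method and improved bisection are rational functions of $z$ and of such sums. Comparing an entry with any of these points is therefore a single test. A stored value of the form $y+cz$, with $c$ a constant or a counter, can also be simulated by storing $y$.

### 2.2. Index Memory

A real register can hold an unbounded stack of bits, so bounding the discrete state alone would not bound the memory. We instead bound the information that is used to choose addresses, wherever it is kept.

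A *scanning rule* is a function that maps the sequence of values it has read so far to the next position.

**Definition 1** *A deterministic algorithm has index memory $S$ if, for every multiset of entries and every $z$, there is a family of at most $2^S$ scanning rules with the following property. For every arrangement of the entries and every moment of the run, some rule started at that moment produces the next $n$ addresses, or all remaining addresses if there are fewer. The algorithm is static if the rules can be chosen to ignore the values they read.*

A randomized algorithm has one of these properties if each of its trees does.

The choice of rule may depend on the whole input, and a rule may perform any computation. Repeated sequential scans have index memory $O(\log n)$, whatever arithmetic accompanies them.

More generally, consider a program with $S\ge s\log n$ bits of discrete state. During any $n$ reads, let it make unlimited comparisons among entries and between entries and $O(S/\log n)$ trial points, together with $O(S)$ other tests. Its index memory is $O(S)$. Indeed, a rule is specified by the discrete state, the ranks of the trial points and stored entries, and the outcomes of the other tests.

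## 3. The Lower Bound for the $\ell_1$ Ball

We hide the threshold at a leaf of a binary tree. Distinguishing the leaves below a node requires a very accurate sum of many entries. The sums for different nodes are algebraically independent, so few of them can pass through the registers. Their terms are scattered over the array, so they cannot be recomputed quickly.

Several tools come from earlier work. Cutting a run into short windows is standard (Borodin & Cook, 1982), and nested instances are used for selection by Beame et al. (2015). Counting the independent real quantities that cross a boundary goes back to Abelson (1980). Choosing windows that jointly miss many positions follows Okol'nishnikova (1993).

In Sections 3.1–3.3 we fix one deterministic algorithm. Each of its Halt instructions outputs a fixed integer, intended to be the support size of the projection. We assume that $S\ge\log n$, that $L=\log(n/S)$ exceeds a sufficiently large constant, and that one of two cases holds.

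- **Case A:** $s\le L^2$. Put $q=2(s+2)$ and $\kappa=4+16(s+2)/L$.
- **Case B:** the algorithm is linear and static, and $s\le2^{L/8}$. Put $q=4(s+1)$ and $\kappa=4$.

Let $W=\lfloor n/\kappa\rfloor$. We divide each run into *windows*. Window $e$ ends with read number $eW$, or when the run halts.

### 3.1. The Hard Inputs

Put $H=\lfloor L/2\rfloor$, $N=2^H$ and $m=\lfloor(n-1)/N\rfloor$. Then

$$m-1\ge \tfrac12 S\,2^{L/2}. \tag{2}$$

For $0\le b<N$, *block* $b$ consists of the ranks $bm+1,\dots,(b+1)m$. All of these except the first are *inner* ranks. For $b\ge1$, the *level* of the ranks in block $b$ is the exponent of the largest power of two dividing $b$. All other ranks have level $H$.

Choose a permutation $\rho_1,\dots,\rho_n$ of $1,\dots,n$ in which ranks of higher level receive smaller numbers. For a large parameter $\tau$, define

$$\gamma_i=\exp(-\tau^{\rho_i}),\qquad u_i=\gamma_i+\dots+\gamma_n .$$

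We call $\gamma_i$ a *gap* and give it the level of $i$. Gaps of higher level are much larger. For $0\le a<N$, put $k_a=(a+1)m$ and

$$z_a=\sum_{i\le k_a}(u_i-u_{k_a+1})=\sum_{i\le k_a}i\gamma_i. \tag{3}$$

With radius $z_a$, the threshold is $u_{k_a+1}$ and the support size is $k_a$. The input consists of a uniformly random arrangement $\pi$ of $\mathbf u$ and the radius $z_a$, where $a$ is uniform and independent of $\pi$.

The ratio of two distinct monomials in the gaps tends to $0$ or $\infty$ as $\tau\to\infty$. Hence $K=\mathbb R(\gamma_1,\dots,\gamma_n)$ is an ordered field under the eventual sign. Let $\overline K$ be its real closure. Since the tree is finite, for all sufficiently large $\tau$ the run on every input $(\pi,a)$ follows the same path as the run over $K$, and recorded values are top sums in $K$. Fix such a $\tau$. Definition 1 supplies at most $N2^S\le4^S$ scanning rules for all these inputs together.

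A *node of height* $j$ is a set of leaves

$$I=\{c2^j,\dots,(c+1)2^j-1\}\subseteq\{0,\dots,N-1\}.$$

It *owns* the ranks of the blocks $b\in I$. Its first block is its *head*. The head has level at least $j$, and the other blocks of $I$ have level below $j$.

For $j\ge1$, let $\Gamma_j$ be the real span of the gaps of level below $j$. An element of $\overline K$ is *$j$-small* if its absolute value is at most a real multiple of one of these gaps. By (3), $z_a-z_{a'}$ is $j$-small whenever $a$ and $a'$ lie in one node of height $j$.

For a linear form $\psi$ in $u_1,\dots,u_n$, let $\partial_i\psi$ be the coefficient of $u_i$. When the gaps are written in terms of $\mathbf u$, the variable $u_i$ occurs only in $\gamma_{i-1}$ and $\gamma_i$. Therefore

$$\partial_i\text{ vanishes on }\Gamma_j\text{ if }i\text{ is an inner rank of the head of a node of height }j. \tag{4}$$

### 3.2. What a Test Requires

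We first show that small errors do not destroy independence. For a real vector space $\Lambda$ of linear forms in $\mathbf u$, let $\mathbb R(\Lambda)$ be the field it generates.

**Lemma 1** *Let the linear forms $\psi_1,\dots,\psi_r$ be linearly independent modulo $\Lambda+\Gamma_j$. If $\xi_l\in\overline K$ and $\xi_l-\psi_l$ is $j$-small for every $l$, then $\xi_1,\dots,\xi_r$ are algebraically independent over $\mathbb R(\Lambda)$.*

**Proof:** Say that $y\in\overline K$ has *leading gap* $\gamma_i$ if $y/\gamma_i$ differs from a nonzero real number by an infinitesimal.

Consider $y+\sum_l\alpha_l\xi_l$, where $y\in\Lambda$, $\alpha\in\mathbb R^r$ and $(y,\alpha)\ne0$. If $\alpha=0$, this is a nonzero linear form in the gaps, so it has a leading gap. If $\alpha\ne0$, the form $y+\sum_l\alpha_l\psi_l$ involves a gap of level at least $j$. That gap dominates every $j$-small error, so again there is a leading gap.

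Thus $V=\Lambda+\operatorname{span}(\xi_1,\dots,\xi_r)$ has dimension $\dim\Lambda+r$, and every nonzero element of $V$ has a leading gap. If two elements of a basis share a leading gap, subtracting a real multiple of one from the other makes the latter's leading gap smaller. This process terminates, so $V$ has a basis with distinct leading gaps.

Distinct monomials in this basis have infinitesimal or infinite ratios. The basis is therefore algebraically independent over $\mathbb R$. Hence $\mathbb R(\Lambda)(\xi_1,\dots,\xi_r)$ has transcendence degree $\dim\Lambda+r$ over $\mathbb R$, whereas $\mathbb R(\Lambda)$ has transcendence degree at most $\dim\Lambda$. □

Fix $\pi$. A node $I$ is *settled at time* $e$ if the runs for all $a\in I$ follow the same path through the first $e$ windows, and record no top sum there whose length is owned by $I$. The root is settled at time $0$. A settled node is also settled at all earlier times, and so are its descendants.

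Suppose that $I$ is settled at time $e$. Stored values are not computed from $z$, so the runs for $a\in I$ have the same register contents $y_1,\dots,y_s$ at that time. Let $y_{s+1}$ be the sum of the entries whose ranks are owned by $I$. For a set $R$ of positions, let $\Lambda_R$ be the span of the entries at positions in $R$ and the entries whose ranks are not owned by $I$.

**Lemma 2** *Let $J\subseteq I$ have height $j\ge1$ and not be settled at time $e+1$. There are a set $R$, a linear form $\psi$ and an element $\xi\in\overline K$ such that:*

*i) $R$ is the set of the first $W$ addresses of one of the rules, run on $\pi$;*

*ii) $\xi$ is algebraic over $E=\mathbb R(\Lambda_R)(y_1,\dots,y_{s+1})$, and $\xi-\psi$ is $j$-small;*

*iii) $\partial_i\psi=1$ for inner ranks $i$ before those owned by $J$, and $\partial_i\psi=0$ for inner ranks after them.*

**Proof:** Take any leaf of $J$, and let $R$ come from the rule that its run follows in window $e+1$. At time $e$, every value in the ledger lies in the span of $\Lambda_\emptyset$ and $y_{s+1}$. Hence every value stored by this run during the window lies in $E$.

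Follow the common run of the leaves of $J$ up to the first instruction that prevents $J$ from being settled. If this instruction records a top sum whose length is owned by $J$, take both $\xi$ and $\psi$ to be that sum.

Otherwise it tests a polynomial $P\in E[z]$ that has different signs at $z_a$ and $z_{a'}$, for some $a,a'\in J$. Then $P\ne0$, and $P$ has a root $\xi\in\overline K$ in the closed interval between these two values. Take $\psi=z_a$. The difference $\xi-\psi$ is $j$-small. Property iii) follows from (3), because $k_a+1$ is not an inner rank. □

### 3.3. The Progress Made in One Window

**Lemma 3** *With probability at least $7/8$ over $\pi$, the following holds for all $e$, all $j\ge1$ and every node $I$ settled at time $e$. Fewer than $2q$ nodes of height $j$ inside $I$ fail to be settled at time $e+1$.*

**Proof:** Suppose that $J_1,\dots,J_{2q}$ are such nodes, in increasing order. Apply Lemma 2 to $J_{2l}$ to obtain $R_l$, $\psi_l$ and $\xi_l$. Let $B_h$ be the set of inner ranks of the head of $J_{2h-1}$. Then

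$$\partial_i\psi_l=[h\le l]\qquad(i\in B_h,\ 1\le h,l\le q). \tag{5}$$

In each case we show that this forces $\pi$ into an event of probability at most $1/8$ that does not depend on $e$, $j$ or $I$.

*Case A.* Put $r=s+2$, so that $q=2r$. Choose $r$ of the indices $1,\dots,q$ uniformly at random. A position lying in $d$ of the sets $R_l$ is missed by all the chosen sets with probability at least $\max(1-d/r,0)^r$. The average of $d$ over positions is at most $2r/\kappa$. By convexity, the expected fraction of missed positions is at least

$$(1-2/\kappa)^r\ge \exp(-4r/\kappa)\ge \exp(-L/4)\ge2^{-0.4L}=:\eta .$$

Fix a set $Q$ of $r$ indices for which $R=\bigcup_{l\in Q}R_l$ misses at least $\eta n$ positions.

Suppose that every $B_h$ with $h\in Q$ contains a rank $i_h$ whose position is outside $R$. By (4), each $\partial_{i_h}$ vanishes on $\Lambda_R+\Gamma_j$. By (5), the matrix $(\partial_{i_h}\psi_l)_{h,l\in Q}$ is triangular with unit diagonal. Lemma 1 then shows that the $s+2$ elements $\xi_l$, $l\in Q$, are algebraically independent over $\mathbb R(\Lambda_R)$. This is impossible, since they are algebraic over an extension with $s+1$ generators.

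Consequently some $r$ rules, each run for $W$ steps, together visit at most $(1-\eta)n$ positions and find all inner entries of some block.

Now fix the rules and the block, and run the rules one after another on a random $\pi$. Each newly visited position holds a uniformly random entry among those not yet seen. The probability that $m-1$ specified entries all appear among the first $\lfloor(1-\eta)n\rfloor$ new entries is at most $(1-\eta)^{m-1}$. By (2) and a union bound, the event has probability at most

$$n\,4^{rS}\exp\!\left(-\tfrac12S\,2^{L/10}\right)\le\tfrac18 .$$

Here we used $n\le2^S$, $r\le L^2+2$, and that $L$ is large.

*Case B.* Put $d=s+1$, so that $q=4d$. The values $y_1,\dots,y_d$ are affine in $\mathbf u$. We drop their constant terms, which changes none of the fields involved, and let $Y$ be their span. Lemma 1, applied to the single algebraic element $\xi_l$ with $\Lambda=Y+\Lambda_{R_l}$, gives

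$$\psi_l\in Y+\Lambda_{R_l}+\Gamma_j .$$

Hence there is a real $q\times d$ matrix $A$ such that $\psi_l-\sum_tA_{lt}y_t\in\Lambda_{R_l}+\Gamma_j$ for every $l$.

For a position $w$, let $F_w=\{l:w\notin R_l\}$. Let $\mathbf c_h=([h\le l])_{l=1}^q$. Say that $w$ *excludes* $h$ if no vector in the column space of $A$ agrees with $\mathbf c_h$ on $F_w$. If a rank $i\in B_h$ sits at position $w$, then by (4) and (5) the vector $A(\partial_iy_t)_{t=1}^d$ agrees with $\mathbf c_h$ on $F_w$. So $B_h$ avoids every position that excludes $h$.

The restrictions of the vectors $\mathbf c_h$, $h\in F_w$, to $F_w$ are linearly independent. Thus $w$ excludes at least $|F_w|-d$ indices. Since $|R_l|\le n/4$, at least $n/2$ positions have $|F_w|\ge q/2$, and each of them excludes at least $q/4$ indices. Some $h$ is therefore excluded by a set $X$ of at least $n/8$ positions.

We count the possible sets $X$. Because the rules are static, $X$ is determined by $q$ rules, the index $h$, and the pattern of vanishing minors of the matrix $(A\mid\mathbf c_h)$. A list of $M$ polynomials of degree at most $D$ in $k$ variables has at most $\binom{MD+k}{k}$ zero patterns (Rónyai et al., 2001). Here $M\le4^q$, $D\le q$ and $k\le q^2$. So $X$ belongs to a family of $4^{qS}2^{O(q^3)}$ sets that does not depend on $\pi$.

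The probability that the inner entries of some block avoid a member of this family of size at least $n/8$ is at most

$$n\,4^{qS}\,2^{O(q^3)}(7/8)^{m-1}\le\tfrac18,$$

by (2) and $q^3=O(2^{3L/8})$. □

**Lemma 4** *Let $\Delta=\log q+4$ and $e^\star=\lfloor(H-1)/(8\Delta)\rfloor$. With probability at least $1/2$ over $(\pi,a)$, the algorithm either makes at least $e^\star W$ reads or outputs a wrong support size.*

**Proof:** Fix a $\pi$ for which the conclusion of Lemma 3 holds. Let $h_e$ be the height of the highest node that contains $a$ and is settled at time $e$, or $0$ if there is none. Then $h_0=H$, and $h_e$ is nonincreasing in $e$.

Condition on this highest node being $I$, of height $g\ge1$. The leaf $a$ is then uniform in $I$. For $1\le j\le g$, Lemma 3 gives

$$\Pr[h_{e+1}<j\mid I]\le\min(1,\,2q\,2^{j-g}).$$

Summing over $j$ yields $\mathbb E[h_e-h_{e+1}]\le\Delta$. By Markov's inequality,

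$$\Pr[h_{e^\star}\le1]\le\frac{e^\star\Delta}{H-1}\le\frac18 .$$

Now consider a maximal node settled at time $e^\star$, of height at least $2$. If the run for one of its leaves makes fewer than $e^\star W$ reads, then all its leaves have the same complete run. Their support sizes differ, so the output is correct for at most a quarter of them.

Including the exceptional arrangements, the probability of a correct output with fewer than $e^\star W$ reads is at most $1/8+1/8+1/4$. □

### 3.4. The Trade-off

**Theorem 1** *Let $s\ge2$, $\log n\le S\le n/2$ and $L=\log(n/S)$. Consider a randomized algorithm in the model of Section 2, with $s$ registers and index memory $S$, that outputs $\lambda^\star$ with probability at least $3/5$ on every input.*

*i) On some input its expected number of reads is*

$$\Omega\!\left(n+\frac{nL}{(1+s/L)\log s}\right).$$

*In particular, it is $\Omega(nL/\log s)$ when $s=O(L)$.*

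*ii) If the algorithm is linear and static, the bound is $\Omega(n+nL/\log s)$ for every $s$.*

**Proof:** Let $T$ be the worst-case expected number of reads. Take $z=1$ and the all-ones vector. Changing any one entry to $3$ changes the threshold. Hence every position is read with probability at least $1/5$, and $T\ge n/5$. This proves the theorem if $L$ is bounded. It also proves i) if $s>L^2$, and ii) if $s>2^{L/8}$.

Append a sequential scan that counts the entries above the output threshold. The new algorithm returns the support size with probability at least $3/5$. It uses $n$ more reads, one more register and index memory at most $3S$. It remains linear and static if the original algorithm was. These changes affect the claimed bounds only by constant factors, so we keep the names $s$, $S$ and $L$ and may assume Case A or Case B.

Each tree satisfies Lemma 4 for all sufficiently large $\tau$. Choose $\tau$ large enough for a set of trees of probability at least $0.99$. On the random hard input, the algorithm then makes at least $e^\star W$ reads with probability at least $0.6-0.5-0.01$. Hence

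$$T+n\ge0.09\,e^\star W.$$

Together with $T\ge n/5$, this gives $T=\Omega(n+nL/(\kappa\log s))$. Substituting the value of $\kappa$ proves both parts. □

The proof also applies to an algorithm that writes out the coordinates of the projection, since it can count the nonzero ones as it writes them.

## 4. Efficient Projections in Limited Workspace

### 4.1. A Matching Algorithm

We combine random pivoting (Duchi et al., 2008) with a compressed record of the surviving entries, an idea used for selection by Elmasry et al. (2014). To cover both projections, consider

$$F(\lambda)=\sum_{i\in P}\max(b_i-\lambda,0)-\sum_{i\notin P}\max(\lambda-b_i,0)-z, \tag{6}$$

where $P$ is a fixed initial segment of $\{1,\dots,n\}$. We assume that $F$ is positive near $-\infty$ and negative near $+\infty$. The function (1) has this form, and $\lambda^\star$ is the larger of its root and zero.

**Theorem 2** *Let $s\ge2$, $s\log n\le S\le n/2$ and $L=\log(n/S)$. There is a linear and static randomized algorithm that always returns an exact root of (6). It uses $O(s)$ registers, no ledger, $O(S)$ bits of discrete storage and index memory $O(S)$. Its expected number of reads is $O(n+nL/\log s)$, and its expected time is $O(n\log s+nL/\log s)$.*

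**Proof:** Maintain an interval $(\lambda_1,\lambda_2)$ with $F(\lambda_1)\ge0>F(\lambda_2)$, starting from the whole line. A breakpoint $b_i$ is *active* if it lies in this open interval. Let $M$ be the number of active breakpoints.

A round draws $t$ pivots independently and uniformly from the active breakpoints, and sorts them. It evaluates $F$ at all pivots and shrinks the interval accordingly. Every nonzero term of (6) equals $b_i-\lambda$, and it is nonzero on a prefix or a suffix of the sorted pivots. So it suffices to accumulate the changes in sum and count between consecutive pivots. A round uses $O(t)$ registers, $O(t)$ counters and $O(1)$ scans. An active breakpoint costs $O(\log t)$ time, and any other costs $O(1)$.

The $d$-th active breakpoint on either side of the sign change survives only if none of the first $d$ on that side is drawn. The expected number of survivors is therefore at most

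$$2\sum_{d=1}^{M}(1-d/M)^t\le\frac{2M}{t+1}. \tag{7}$$

*First phase.* Use $t=s+1$ and scan the whole array, until $M\le S^2/n$. By (7), this phase lasts more than $k$ rounds with probability at most $(n/S)^2(2/(s+2))^k$. Its expected number of rounds is $O(1+L/\log s)$. The expected sum of $M$ over the rounds is at most $2n$, and sorting the pivots costs $O(n)$ per round. This gives the stated bounds for the first phase.

*Second phase.* Store the active positions by writing their successive differences in a self-delimiting binary code. This takes

$$O(M\log(2n/M))=O(\sqrt{Mn})=O(S)$$

bits. One register and one counter hold the contribution of the breakpoints outside the list. Continue with $t=3$, scanning only the list, and rebuild the list whenever at most half of it is active.

By (7), each list is used for $O(1)$ expected rounds. The bounds $O(\sqrt{Mn})$ on the code lengths decrease geometrically. So this phase takes $O(n)$ expected time, even if the lists are decoded bit by bit. When $M=0$, the function $F$ is linear on the interval, and one division gives the root.

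Finally, any $n$ consecutive addresses are determined by a starting point, the lists involved, and the number of scans of the array and of each list. This takes $O(\log n)$ bits in the first phase and $O(S+\log^2n)$ bits in the second. The second phase has a nonempty list only if $S\ge\sqrt n$. Thus the algorithm is static with index memory $O(S)$. □

### 4.2. Projection onto the Polyhedra

For $G_2$, the parameter $C$ takes the role of $z$, and the ledger may hold top sums of either part of $\mathbf v=(\overline{\mathbf v},\underline{\mathbf v})$. The output is a pair $(\overline\theta,\underline\theta)$ such that the projection is given by $\overline x_i=\max(\overline v_i-\overline\theta,0)$ and $\underline x_i=\max(\underline v_i+\underline\theta,0)$.

**Corollary 1** *For every $1\le p<n$, the bounds of Theorems 1 and 2 hold for the projection onto $G_2$, under the same assumptions.*

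**Proof:** Let $\overline\lambda$ and $\underline\lambda$ be the roots of

$$\overline g(\lambda)=\sum_i\max(\overline v_i-\lambda,0)-C,\qquad \underline g(\lambda)=\sum_i\max(\underline v_i+\lambda,0)-C.$$

Liu and Ye (2009, Theorem 2) prove that $(\overline\lambda,\underline\lambda)$ is a valid output if $\overline\lambda\ge\underline\lambda$. Otherwise both outputs can be set to a root of $\overline g-\underline g$. The functions $\overline g(\lambda)$, $\underline g(-\lambda)$ and $\overline g(\lambda)-\underline g(\lambda)$ all have the form (6). This gives the upper bound.

For the lower bound, assume by symmetry that $p\ge n/2$. The proof of Theorem 1 uses only positive vectors outside the ball, and we may take all its radii to be at most $1$. Given such an input of length $p$, use it as $\overline{\mathbf v}$, let $\underline{\mathbf v}$ be all ones, and set $C=z$. Then

$$\underline\lambda=\frac{z}{n-p}-1\le0<\overline\lambda .$$

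The first part of the projection is nonzero, so every correct output has $\overline\theta=\overline\lambda=\lambda^\star$.

Simulate each read of $\underline{\mathbf v}$ by reading position $1$ and overwriting the result with the constant $1$. Recorded sums of $\underline{\mathbf v}$ are constants and can be omitted. The simulation preserves the number of reads, the number of registers and the index memory. It also preserves being linear and static. The proof of Theorem 1 now applies with $p$ in place of $n$. If $S>p/2$, its $\Omega(p)$ bound already suffices. □

## 5. Conclusion

In the model of Section 2, exact projection onto $G_1$ or $G_2$ with a sufficiently large constant number of registers takes $\Theta(n\log(n/S))$ expected time. Within this model, the dependence of bisection on the precision cannot be removed while keeping both linear time and sublinear memory. The linear-size record of surviving entries kept by the faster methods is necessary.

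The result has three limitations. The hard inputs need high precision, as they must, since bisection takes linear time at fixed precision. For general algorithms with many more than $\log(n/S)$ registers, our upper and lower bounds do not match. Finally, the proof relies on stored values not being computed from the radius. It remains open whether the same trade-off holds without the last two restrictions, or on a word RAM.
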